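# The $\sqrt n$ Limit of Strategic Gradient Querying

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strategic querying keeps the update of stochastic gradient descent (SGD) and uses observed gradients to decide which of $n$ users is queried next. We determine how much it can shorten the transient state for smooth convex losses with a common minimizer. Suppose the best index sequence is $h$ times faster than uniform sampling, where $1\le h\le n$. We prove that the optimal worst-case speed-up of a rule that sees every user's gradient is $\Theta(\max\{1,h/\sqrt n,h/\kappa\})$, where $\kappa$ is a condition number. On ill-conditioned problems, heterogeneity below $\sqrt n$ therefore yields only a constant factor. The optimal rule for such problems is parameter-free: it stays with one user until that user's gradient falls below a random threshold. We then give a rule with one query per iteration that reaches the $\sqrt n$ limit using $O(n\kappa^{1/3}\ln^2 n)$ additional queries, and we show that this overhead is necessary up to the logarithms. An explicit example shows that maximizing expected improvement can be a factor $\sqrt n$ slower than both rules.

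## I. Introduction

When gradient queries are expensive, one would like to direct them to the users who matter most. Jiang, Wai and Alizadeh [1] isolated this issue for the problem

$$\min_{x\in\mathbb R^d} f(x):=\frac1n\sum_{i=1}^n f_i(x).\tag{1}$$

They fix the recursion

$$x_{t+1}=x_t-\alpha\nabla f_{i_t}(x_t)\tag{2}$$

and design only the indices $i_t$. Their benchmark, Oracle Gradient Querying (OGQ), sees all $n$ gradients and maximizes a one-step expected improvement (EI). Their practical rule, Strategic Gradient Querying (SGQ), imitates OGQ with one query per step. Under an EI heterogeneity assumption, their bounds improve the transient rate of SGD by a problem-dependent factor. They give no lower bounds, which leaves the following question.

*How large a transient speed-up can any gradient-based choice of $i_t$ guarantee, and how much of it remains with one query per step?*

We study this question under interpolation, where the steady-state error vanishes and only the transient remains. Let each $f_i$ be $L$-smooth, and let $\mu$ and $\nu$ be the quadratic growth constants of the average loss and of the largest loss. Put

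$$\tau=\frac1{\alpha\nu},\qquad h=\frac\nu\mu,\qquad \kappa=\frac L\nu .$$

To halve the distance to the minimizer, uniform sampling needs $\Theta(h\tau)$ steps and the best index sequence needs $\Theta(\tau)$. Our contributions locate strategic querying between these two values.

1. With the information available to OGQ, the optimal halving time is $\Theta(\tau\min\{h,\sqrt n,\kappa\})$ for every $\alpha\le1/L$. The lower bound covers all randomized, history-dependent rules. For $\kappa\ge\sqrt n$ it is attained by a new rule, Oracle Persistent Querying (OPQ).
2. A one-query rule, Strategic Persistent Querying (SPQ), has halving time $O(\sqrt n\,\tau+n\kappa^{1/3}\ln^2n)$. The optimal one-query time has the same order as the oracle time when $\alpha L\le1/n$, a range that contains all stepsizes allowed for SGQ. It is $\min\{h\tau,\sqrt n\,\tau+n\kappa^{1/3}\}$, up to $O(\ln^2n)$, when $\alpha L\ge n^{-1/6}$ or $\kappa\ge\sqrt n$.
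3. On a two-dimensional instance with $h=n$, OGQ needs $\Omega(n\tau)$ steps, while OPQ needs $O(\sqrt n\,\tau)$.

**Related Work:** Apart from [1], the closest results use loss values, which a gradient query does not reveal.

*Greedy and Weighted Selection:* For linear systems, Nutini et al. [2] analyze greedy Kaczmarz rules through an $\ell_\infty$ Hoffman constant, of which $\nu$ is the analogue. Gower et al. [3] and Steinerberger [4] sample in proportion to powers of the residuals. The ratio $\sum_if_i^2/\sum_if_i$ in our analysis of OPQ appears in [4] for squared residuals. In that setting gradient norms determine losses, so the obstruction found here is absent. Das et al. [5] prove early-stage gains for smooth convex losses by selecting on approximate loss values. Gradient-norm importance sampling [6] reweights the step to keep it unbiased, and so departs from (2).

*Minimizing the Maximal Loss:* Shalev-Shwartz and Wexler [7] combine an online learner with the bandit weights of [8]. They observe losses and output an average, and their bound for accuracy $\varepsilon$ contains a term of order $n/\varepsilon$. SPQ borrows this two-player structure, but observes only gradients and controls the last iterate. Comparing the last iterate with earlier ones is a device from [9]. Carmon et al. [10] give accelerated methods that use function values at freely chosen points. They also prove an $\Omega(n(L/\varepsilon)^{1/3})$ lower bound with a randomly assigned chain, which our Theorem 4 adapts. To our knowledge, the $\sqrt n$ lower bound and the gradient-only rules that attain it are new.

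**Paper Overview:** Section II treats the oracle model and Section III the one-query model. Section IV gives the example for OGQ, and Section V concludes. Section VI discusses the assumptions. The longer proofs are in the appendix.

### A. Basic Notations

The norm $\|\cdot\|$ is Euclidean, $u(j)$ is the $j$th coordinate of $u$, and $n\ge2$. Constants in $O,\Omega,\Theta$ are absolute.

A rule may be randomized. It knows $n,\alpha,L,\mu,\nu,x_0$ and a bound $R\ge\|x_0-x^*\|$.

- An *oracle rule* sees all $n$ gradients at $x_0,\dots,x_t$ before choosing $i_t$. Both OGQ and SGQ can be run as oracle rules.
- A *one-query rule* sees only the gradients already used in (2).

The *halving time* is $T=\min\{t:\|x_t-x^*\|\le R/2\}$. We write $T_{\rm or}$ and $T_{\rm one}$ for the infimum, over rules of each kind, of the supremum of $\mathbb ET$ over instances of any dimension that satisfy Assumptions 1–3 below.

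## II. The OPQ Algorithm

**Assumption 1.** Each $f_i$ is convex and $L$-smooth, and $0<\alpha\le1/L$.

**Assumption 2.** The $f_i$ have a common minimizer $x^*$. We normalize $f_i(x^*)=0$.

**Assumption 3.** For all $x$,
$$f(x)\ge\frac\mu2\|x-x^*\|^2,\qquad \max_if_i(x)\ge\frac\nu2\|x-x^*\|^2 .$$

Our $L$ is the $L_{\max}$ of [1]. Since $f\le\max_if_i\le nf$, we may take $1\le h\le n$. Also $1\le\kappa\le\tau$.

Replacing $f_i$ by $u\mapsto\alpha R^{-2}f_i(x^*+Ru)$ leaves $\tau,h,\kappa$ unchanged and multiplies the observed gradients by the known factor $\alpha/R$. From now on we therefore take
$$\alpha=1,\qquad L\le1,\qquad \nu=1/\tau .$$
In upper bounds we also take $R=1$ and $x^*=0$. The *progress* of a block of steps is the decrease of $\|x\|^2$ over that block.

The following elementary proposition fixes the two benchmarks.

**Proposition 1.** *Uniform sampling has $\mathbb ET\le4h\tau$, and $\mathbb ET\ge h\tau/16$ on some instance. Selecting a user with the largest loss gives $T\le4\tau$, and on some instance every index sequence has $T\ge\tau/2$.*

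A good rule should thus favor large losses. One gradient says little about a loss, but the gradients along a run with a single user determine it up to a factor of two. Define the *path* of user $i$ from $z$ by

$$y_0=z,\qquad y_{k+1}=y_k-\nabla f_i(y_k),\qquad g_k=\|\nabla f_i(y_k)\|,\qquad a_k=f_i(y_k).$$

**Lemma 1.** *Let $v=\nabla f_i(x)$ and $x^+=x-v$. For all $y,z$,*

$$\|x\|^2-\|x^+\|^2\ge2f_i(x)\ge\|v\|^2/L,\tag{3}$$

$$\|x^+-z\|^2-\|x-z\|^2\le2\|v\|\,\|z-y\|+2f_i(y).\tag{4}$$

*Along a path, $g_k$ and $a_k$ are nonincreasing and tend to zero. Moreover, for all $k$ and $l$,*

$$a_k-a_{k+1}\le g_k^2,\qquad \sum_{k\ge l}g_k^2\le2a_l,\qquad \sum_{k\ge l}2a_kg_k^2\ge a_l^2.\tag{5}$$

By (3), no index sequence increases the distance to $x^*$. By (5), executing step $k$ of each path with probability proportional to $g_k^2$ gives each user an expected number of queries comparable to its loss. A random threshold does exactly this.

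> **Algorithm 1: OPQ.** Repeat the following *run* from the current point $x$.
> 1. Draw $i$ with probability proportional to $\|\nabla f_i(x)\|^2$.
> 2. Draw $\theta$ uniformly from $(0,\|\nabla f_i(x)\|^2)$.
> 3. While $\|\nabla f_i(x)\|^2>\theta$, apply (2) with user $i$.

### A. Analysis for OPQ

All our upper bounds use one accounting argument.

**Lemma 2.** *Split an execution into consecutive nonempty blocks. Suppose that, given the past, every block starting at a point with $\|x\|>1/2$ has expected length at most $A$ times its expected progress. Then $\mathbb ET\le A$.*

*Proof.* These blocks cover the first $T$ steps. By (3), their progress is nonnegative and sums to at most $1$. Sum the hypothesis over the blocks and use monotone convergence. ∎

**Theorem 1 (OPQ Algorithm).** *Under Assumptions 1–3, OPQ has $\mathbb ET\le16\tau\min\{h,\sqrt n\}$. Selecting a user with the largest gradient norm gives $T\le16\kappa\tau$.*

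*Proof.* Consider a run from $x$ with $\|x\|>1/2$, and let $Z=\sum_j\|\nabla f_j(x)\|^2$. Since $g_k$ is nonincreasing, step $k$ of user $i$'s path is executed with probability $g_k^2/Z$. By (3) and (5),

$$\mathbb E[\text{length}]\le\frac2Z\sum_if_i(x),\qquad \mathbb E[\text{progress}]\ge\frac1Z\sum_if_i(x)^2 .$$

With $\lambda=\max\{\mu,\nu/\sqrt n\}$, the Cauchy–Schwarz inequality gives

$$\frac{\sum_if_i(x)^2}{\sum_if_i(x)}\ge\Big(\frac1n\sum_if_i(x)^2\Big)^{1/2}\ge\max\Big\{f(x),\frac{\max_if_i(x)}{\sqrt n}\Big\}\ge\frac\lambda8 .$$

Lemma 2 applies with $A=16/\lambda$. For the second claim, convexity gives

$$\max_i\|\nabla f_i(x)\|\ge\max_if_i(x)/\|x\|>\nu/4\qquad\text{when }\|x\|>1/2.\tag{6}$$

By (3), each step then makes progress at least $\nu^2/(16L)=1/(16\kappa\tau)$. ∎

Our main lower bound shows that the better of these two rules is optimal for all parameter values.

**Theorem 2 (Oracle lower bound).** *For all $n\ge2$, $1\le h\le n$ and $1\le\kappa\le\tau$,*

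$$2^{-14}\,\tau\min\{h,\sqrt n,\kappa\}\ \le\ T_{\rm or}\ \le\ 16\,\tau\min\{h,\sqrt n,\kappa\}.$$

The hard instance has $m$ groups of users with orthogonal gradients of equal norm. One hidden group keeps its gradient over a distance of order $\sqrt m$, while the others lose theirs after a distance of order one. The hidden group accounts for half of the squared distance to $x^*$. To identify it, a rule must walk a unit distance in a constant fraction of the $m$ directions. It therefore travels a distance of order $m$ where $\sqrt m$ would have sufficed.

For $\kappa\ge\sqrt n$, Theorem 2 exhibits a threshold. If $h\le\sqrt n$, uniform sampling is minimax optimal up to a constant, even though a sequence that is $h$ times faster exists. Above the threshold, the best guaranteed speed-up is $\Theta(h/\sqrt n)$.

## III. The SPQ Algorithm

Without the oracle, runs must start from uniformly drawn users. A useful user is then met only once in about $n$ runs. This is too rare if that user's runs are short and have to be repeated often. SPQ therefore scores each run and occasionally revisits users with high accumulated scores.

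Let $\epsilon=10^{-4}$, and let $N$ be the least positive integer with

$$N\ge\epsilon^{-3}\big(\sqrt n\,\tau+n\kappa^{1/3}\ln^2N\big).\tag{7}$$

In the normalized units of Section II, set

$$\Lambda=\ln N,\qquad \gamma=N^{-1/2},\qquad G=\sqrt{L\nu},$$
$$M=\lfloor\epsilon^2N/\Lambda\rfloor,\qquad \rho=\frac{\tau}{\epsilon N},\qquad b=G\gamma\sqrt{n\Lambda/\epsilon}.$$

These constants are chosen for ease of proof and are far from practical.

> **Algorithm 2: SPQ.** Repeat the following *epoch*. Set $w_i=1$ for all $i$, and play $M$ rounds.
> 1. With probability $\rho$, *exploit*: draw $i$ with probability proportional to $w_i$ and apply (2) once.
> 2. Otherwise *explore*:
>    - Draw $i$ uniformly, and draw $\theta$ uniformly from $(0,\gamma^2)$.
>    - Apply (2) with user $i$ repeatedly. Stop after the first step whose squared gradient norm is at most $\theta$.
>    - From the observed norms $g_0,g_1,\dots$, compute $r=\sum_{k:\,g_k>\gamma}g_k\min\{g_k,G\}$.
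>    - Multiply $w_i$ by $1+\min\{1,r/b\}$.

Every query is followed by the update (2). The rule uses no loss values, momentum or averaging.

### A. Analysis for SPQ

**Theorem 3 (SPQ Algorithm).** *Under Assumptions 1–3, SPQ has*
$$\mathbb ET\le4N=O\big(\sqrt n\,\tau+n\kappa^{1/3}\ln^2n\big).$$

The proof supposes that an epoch makes little progress. Most rounds then have small scores for all users, so the weights can learn quickly. This forces an average of the iterates to be close to $x^*$. A second argument, based on (4), shows that the last iterate is close to that average.

For small $\kappa$ and small stepsizes, a fixed threshold is better.

**Proposition 2.** *Repeatedly draw a uniform user and step with it, stopping after the first step with gradient norm at most $\nu/8$. This one-query rule has $\mathbb ET\le64\kappa\tau+128n\kappa^2$.*

The term $n\kappa^{1/3}$ in Theorem 3 cannot be removed.

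**Theorem 4 (One-query lower bound).** *If $\kappa\ge4$, then $T_{\rm one}=\Omega(\min\{h\tau,n\kappa^{1/3}\})$, even for quadratic losses.*

**Corollary 1.**

1. *If $\alpha L\le1/n$, then $T_{\rm one}=\Theta(T_{\rm or})=\Theta(\tau\min\{h,\sqrt n,\kappa\})$.*
2. *Let $\kappa\ge4$. If $\kappa\ge\sqrt n$ or $\alpha L\ge n^{-1/6}$, then*
$$\Omega\big(\min\{h\tau,\sqrt n\,\tau+n\kappa^{1/3}\}\big)\le T_{\rm one}\le O\big(\min\{h\tau,\sqrt n\,\tau+n\kappa^{1/3}\ln^2n\}\big).$$

*Proof.* We have $T_{\rm one}\ge T_{\rm or}$, and a rule may use the best of uniform sampling, SPQ and Proposition 2. In case 1, $\tau\ge n\kappa$, so the additive terms in Theorem 3 and Proposition 2 are absorbed. In case 2, combine Theorems 2 and 4. If $\kappa<\sqrt n$ and $\alpha L\ge n^{-1/6}$, then $\sqrt n\,\tau\le n^{2/3}\kappa\le n\kappa^{1/3}$, so Theorem 4 alone gives the lower bound. ∎

For example, take $\alpha=1/L$, $h=n$ and $\kappa\ge n$. Uniform sampling needs $\Theta(n\kappa)$ steps and the best sequence needs $\Theta(\kappa)$. Optimal strategic querying needs $\Theta(\sqrt n\,\kappa)$, with or without the oracle.

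## IV. An Explicit Example

In our units, OGQ maximizes

$$\mathrm{EI}_i(x)=\langle\nabla f(x),\nabla f_i(x)\rangle-\tfrac{\bar L}2\|\nabla f_i(x)\|^2,$$

where $\bar L\le L\le1$ is the average smoothness constant. We show that this can forfeit the entire available speed-up.

Both this example and Theorem 2 use the one-sided Huber function with slope $\beta>0$:

$$H(t)=\begin{cases}0,&t\le0,\\ \beta t^2/2,&0\le t\le1,\\ \beta(t-\tfrac12),&t\ge1.\end{cases}$$

It is convex and $\beta$-smooth. Since $H(t)/t^2$ is nonincreasing for $t>0$, it satisfies $H(ct)\ge c^2H(t)$ for $c\in[0,1]$. The next lemma lets us check growth only on the region that the iterates visit.

**Lemma 3 (Completion).** *Let $\kappa\ge8$. Let $q_1,\dots,q_n$ be nonnegative, convex and $L/2$-smooth, with $q_i(0)=0$ and $q_i(cu)\ge c^2q_i(u)$ for $c\in[0,1]$. Suppose that on a nonempty compact convex set $V$,*
$$\frac1n\sum_iq_i(u)\ge4\mu\|u\|^2,\qquad \max_iq_i(u)\ge4\nu\|u\|^2 .$$
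*Then there are $f_i$ satisfying Assumptions 1–3, with minimizer $0$, whose values and gradients agree with those of the $q_i$ on $V$.*

**Proposition 3.** *Let $h=n\ge6$ and $\kappa\ge64$. For every $\alpha\le1/L$, there is an instance on $\mathbb R^2$ on which OGQ has $T>(n-1)\tau/160$.*

*Proof.* Take $\beta=32\nu\le L/2$, and define
$$q_1(u)=H(u(2)),\qquad q_i(u)=\frac{H(2u(1)-u(2))}{n-1}\quad(i\ge2).$$
These functions are $\beta$-smooth because $n\ge6$. Let $V=\{(2-2c,2+c):0\le c\le1/5\}$. On $V$ we have $\|u\|^2\le8$ and $q_1(u)\ge3\beta/2\ge4\nu\|u\|^2$. Since $\mu=\nu/n$, Lemma 3 applies.

Start at $x_0=(2,2)$ with $R=\sqrt8$. On $V$,
$$\nabla f_1=(0,\beta),\qquad \nabla f_i=\frac{\beta}{n-1}(2,-1)\quad(i\ge2),\qquad \nabla f=\Big(\frac{2\beta}n,0\Big).$$
Hence $\mathrm{EI}_1\le0$, while for $i\ge2$,
$$\mathrm{EI}_i\ge\frac{\beta^2}{n-1}\Big(\frac4n-\frac5{2(n-1)}\Big)>0 .$$
OGQ therefore avoids user 1 and moves along $V$, with $c=t\beta/(n-1)$, for all $t\le(n-1)/(5\beta)$. Throughout this time $\|x_t\|\ge2>R/2$. ∎

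On the same instance OPQ takes $O(\sqrt n\,\tau)$ steps in expectation. So does SPQ when $\tau\ge n$, although it sees one gradient per step and OGQ sees $n$.

## V. Conclusion

On ill-conditioned interpolation problems, gradient-based querying trails the best index sequence by a worst-case factor of $\Theta(\min\{h,\sqrt n\})$. Persistent querying attains this limit, and myopic EI maximization does not.

Three questions remain. Our one-query bounds need not match when $\kappa<\sqrt n$ and $1/n<\alpha L<n^{-1/6}$. The lower bounds concern the first halving, and we have not shown that the same cost recurs at every later one. Finally, SPQ is analyzed only under exact interpolation.

## VI. Supplementary Discussion

### A. Relation to the Assumptions of [1]

The $\mu$-Polyak–Łojasiewicz (PL) condition with a unique minimizer implies the first inequality of Assumption 3 [11]. Conversely, that inequality and $f(x)\le\|\nabla f(x)\|\|x-x^*\|$ give the PL condition with constant $\mu/4$. Our hard instances therefore satisfy the convexity, smoothness and PL assumptions of [1]. We do not impose EI heterogeneity, so our lower bounds do not conflict with the theorems there.

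We measure heterogeneity by $h$ for two reasons. First, $h$ describes what reordering can achieve without reference to a particular rule. Second, the two additional assumptions used for SGQ cannot both hold on all of $\mathbb R^d$. If $\nabla f_i-\nabla f$ is bounded (Assumption 5 of [1]), the variance of $\mathrm{EI}_i(x)$ over $i$ is at most a constant times $1+\|\nabla f(x)\|^2$. Assumption 4 of [1] requires at least a constant times $\|\nabla f(x)\|^4$, and quadratic growth makes $\|\nabla f\|$ unbounded.

### B. OPQ with Gradient Noise

Theorem 1 for OPQ persists during the transient state of a noisy problem. Drop Assumption 2, normalize $\inf f_i=0$, and keep Assumption 3. Suppose that $f_i(x^*)\le\zeta\le\lambda/256$ for all $i$, where $\lambda=\max\{\mu,\nu/\sqrt n\}$.

Let $v=\nabla f_i(x)$ and $v^*=\nabla f_i(0)$. By (13) and (14) in the appendix, a step makes progress at least
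$$2f_i(x)-2\zeta+\|v-v^*\|^2-\|v\|^2\ \ge\ 2f_i(x)-2\zeta-\tfrac12\|v\|^2-\|v^*\|^2\ \ge\ f_i(x)-4\zeta .$$
Gradient descent still drives $a_k$ to zero, so (5) holds. A run from $\|x\|>1/2$ thus has expected progress at least $\lambda/32-4\zeta\ge\lambda/64$ times its expected length. Total progress telescopes to at most $1$ over any finite number of runs. Hence $\mathbb ET\le64\tau\min\{h,\sqrt n\}$.

## Appendix

### A. Proof of Main Results

**Proof of Theorem 2**

The upper bound is Theorem 1. Let $B=\min\{h,\sqrt n,\kappa\}$. If $B<64$, the lower bound $\tau/2$ of Proposition 1 suffices. Otherwise set
$$s=\lfloor B/64\rfloor\ge B/128,\qquad m=s^2\le n,\qquad \beta=32s\nu\le L/2 .$$

*The instances.* Split the users into $m$ groups of sizes $\lfloor n/m\rfloor$ or $\lceil n/m\rceil$, so that each group has at least $n/(2m)$ members. For a user $i$ in group $j$, let $q_i(u)=H(u(j))$ on $\mathbb R^m$. Let $\mathbf e_j$ be the coordinate vectors. For $J\in\{1,\dots,m\}$, define

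$$x_J^*=-2\cdot\mathbf 1-2s\,\mathbf e_J,\qquad X_J=\{x\in[-2,0]^m:\ \|x\|_1\le m/2,\ x(J)\ge-1\},$$

and let $V_J=X_J-x_J^*$. Take $x_0=0$ and $R^2=\|x_J^*\|^2=8s^2+8s$. Neither depends on $J$.

Every $u\in V_J$ satisfies

$$\|u\|^2\le R^2\le16s^2,\qquad u(J)\ge2s+1,\qquad \frac1m\sum_ju(j)\ge\frac32 .\tag{8}$$

Therefore
$$\max_iq_i(u)\ge H(2s+1)\ge2\beta s=64s^2\nu\ge4\nu\|u\|^2 .$$
By Jensen's inequality and $s\le h/4$,
$$\frac1n\sum_iq_i(u)\ge\frac12H(3/2)=16s\nu\ge\frac\nu s\|u\|^2\ge4\mu\|u\|^2 .$$
Apply Lemma 3 with $V=V_J$ and substitute $u=x-x_J^*$. This defines instance $J$, whose minimizer is $x_J^*$.

*Indistinguishability.* At any $x\in X_J$, a user in group $j$ of instance $J$ has gradient

$$H'(2+x(j))\,\mathbf e_j.\tag{9}$$

For $j\ne J$ this is the definition. For $j=J$ it holds because $2+x(J)\ge1$, so that $H'(2+2s+x(J))=\beta=H'(2+x(J))$.

Fix the random seed of the rule. Run it for $t_0=\lfloor m/(2\beta)\rfloor$ steps against the answers (9), which do not involve $J$. Each step lowers one coordinate by at most $\beta$. Since $0\le H'(t)\le t$ for $t\ge0$, the iterates stay in $[-2,0]^m$. Thus $\|x_t\|_1\le m/2$ for $t\le t_0$, and at least $m/2$ indices $J$ have $x_{t_0}(J)\ge-1$.

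Coordinates only decrease, so for each such $J$ the whole trajectory lies in $X_J$. By induction on $t$, it is also the rule's trajectory on instance $J$. By (8),
$$\|x_t-x_J^*\|^2\ge(2s+1)^2>R^2/2\qquad(t\le t_0).$$
Hence $T\ge t_0+1>m/(2\beta)=s\tau/64$ for at least half of the indices $J$. Averaging over $J$ and the seed, some instance has $\mathbb ET\ge s\tau/128\ge2^{-14}B\tau$. ∎

**Proof of Theorem 3**

We first describe a single exploration. For $\|z\|\le1$, consider the path of user $i$ from $z$, and let $k^*=\min\{k:g_k\le\gamma\}$. Define

$$\phi_i(z)=a_{k^*},\qquad r_i(z)=\sum_{k<k^*}g_k\min\{g_k,G\},$$
$$\psi_i(z)=\sum_{k<k^*}g_k+\frac{\phi_i(z)}\gamma,\qquad e_i(z)=\sum_{k<k^*}(k+1)g_k^2+\frac{\phi_i(z)^2}{\gamma^2}.$$

We also use the convex function
$$F_i(z)=\min_y\{G\|z-y\|+f_i(y)\}.$$
An exploration always executes steps $0,\dots,k^*$, so its score is $r_i(z)$ for every $\theta$. Let $W$ be the sum of $\max\{g_k,\gamma\}$ over its executed steps.

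**Lemma 4.** *With the arguments $i,z$ suppressed and expectations taken over $\theta$:*

*(a) the expected progress is at least $e$, and the expected length is at most $3+Ne$;*

*(b) $\psi^2\le\Lambda e$ and $\mathbb EW\le\gamma+2\psi$;*

*(c) $r\le\min\{2f_i(z),G\psi\}$ and $F_i(z)\le r+\phi$.*

*Proof.* For $k\ge k^*$, step $k+1$ is executed with probability $g_k^2/\gamma^2$, and step $k$ with at least that probability. By (3) and (5), the expected progress is at least
$$\sum_{k<k^*}2a_k+\gamma^{-2}\sum_{k\ge k^*}2a_kg_k^2\ \ge\ \sum_{k\le l<k^*}g_l^2+\frac{\phi^2}{\gamma^2}=e.$$
In particular $e\le1$. Since $g_k>\gamma$ for $k<k^*$, we also have $Ne\ge(k^*)^2/2+\phi^2/\gamma^4$.

By (5), the expected number of executed steps with index at least $k^*$ is at most $1+2\phi/\gamma^2$. This gives $\mathbb EW\le\gamma+2\psi$. It also bounds the expected length by
$$k^*+1+2\phi/\gamma^2\le3+(k^*)^2/2+\phi^2/\gamma^4\le3+Ne .$$
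As $k^*\le\sqrt{2N}$, the Cauchy–Schwarz inequality gives
$$\psi^2\le\Big(1+\sum_{k<k^*}\frac1{k+1}\Big)e\le\big(2+\tfrac12\ln(2N)\big)e\le\Lambda e .$$

The bounds on $r$ follow from (5) and the definitions. Finally, let $l$ be the number of indices $k<k^*$ with $g_k>G$. These indices form an initial segment. Taking $y=y_l$ and using (5),
$$F_i(z)\le G\sum_{k<l}g_k+\sum_{l\le k<k^*}g_k^2+\phi=r+\phi .\qquad∎$$

Now condition on the start $z_0$ of an epoch, with $1/2<\|z_0\|\le1$. Let $z_s$ be the point at the start of round $s$, for $0\le s<M$, and let $z_M$ be the final point. Put
$$\Delta=\|z_0\|^2-\|z_M\|^2,\qquad \eta=M/N .$$
By (7), we have $\rho\le1/2$, $\ln n\le\Lambda$ and $\epsilon^2/(2\Lambda)\le\eta\le\epsilon^2/\Lambda$.

We claim that $\mathbb E\Delta>\eta$. Given the claim, Lemma 4(a) bounds the expected length of the epoch by $3M+N\,\mathbb E\Delta\le4N\,\mathbb E\Delta$. Lemma 2 then gives $\mathbb ET\le4N$.

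Suppose instead that $\mathbb E\Delta\le\eta$. Let $w_s$ be the weight vector at the start of round $s$, let $p_s=w_s/\|w_s\|_1$, and let $\bar e=\frac1n\sum_ie_i$. By Lemma 4(a) and (3),

$$\sum_{s<M}\mathbb E\,\bar e(z_s)\le2\eta,\qquad \sum_{s<M}\mathbb E\sum_i2p_{s,i}f_i(z_s)\le\frac\eta\rho.\tag{10}$$

*Step 1: most rounds have small scores.* Let $\mathcal G$ be the set of rounds with $\bar e(z_s)\le\gamma^2/\epsilon$. By (10) and Markov's inequality,
$$\mathbb E[1-|\mathcal G|/M]\le2\epsilon .$$
For $s\in\mathcal G$, every user has $e_i(z_s)\le n\gamma^2/\epsilon$. Lemma 4 and (7) then give

$$r_i(z_s)\le G\sqrt{\Lambda e_i(z_s)}\le b,\qquad \phi_i(z_s)\le\gamma^2\sqrt{n/\epsilon}\le\epsilon/\tau.\tag{11}$$

*Step 2: every user's average score is small.* Put $c_{s,i}=\min\{1,r_i(z_s)/b\}$ and $S_i=\sum_{s<M}c_{s,i}$. Exploring user $i$ in round $s$ raises $\ln\|w\|_1$ by at most $p_{s,i}c_{s,i}$. Since $r_i\le2f_i$, (10) yields
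$$\mathbb E\ln\|w_M\|_1\le\ln n+\frac{\eta}{nb\rho}.$$
In the other direction,
$$\mathbb E\Big[\frac{w_{s,i}}{w_{s+1,i}}\ \Big|\ \text{past}\Big]=1-\frac{1-\rho}n\cdot\frac{c_{s,i}}{1+c_{s,i}}\le\exp\Big(-\frac{c_{s,i}}{4n}\Big).$$
The past determines $c_{s,i}$, so iterating gives $\mathbb E[\exp(S_i/(4n))/w_{M,i}]\le1$. Summing over $i$,
$$\mathbb E\big[\exp(\max_iS_i/(4n))\big/\|w_M\|_1\big]\le n .$$
Jensen's inequality now gives
$$\mathbb E\max_iS_i\le8n\ln n+\frac{4\eta}{b\rho}.$$

Define
$$\Gamma=\max_i\frac1M\sum_{s\in\mathcal G}F_i(z_s).$$
By (11) and Lemma 4(c), $\Gamma\le(b/M)\max_iS_i+\epsilon/\tau$. Using $\tau G=\sqrt\kappa$ and $M\ge\epsilon^2N/(2\Lambda)$,

$$\mathbb E[\tau\Gamma]\le\frac{8\tau bn\Lambda}{M}+\frac{4\tau}{\rho N}+\epsilon\le16\,\epsilon^{-5/2}\sqrt\kappa\Big(\frac nN\Big)^{3/2}\Lambda^{5/2}+5\epsilon\le6\epsilon .$$

The last inequality holds because (7) gives $\sqrt\kappa\,(n/N)^{3/2}\le\epsilon^{9/2}\Lambda^{-3}$.

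*Step 3: the iterates stay close together.* Let $j_t$ be the user of round $t$. Let $W_t$ be the value of $W$ in that round, with $W_t=0$ if the round exploits. Fix $s\le t$. We bound the increase of $\|x-z_s\|^2$ during round $t$.

If round $t$ explores, apply (4) to each of its steps, with $z=z_s$ and with $y$ the point $y_{k^*}$ on the path of user $j_t$ from $z_s$. The total increase is at most $2W_t\psi_{j_t}(z_s)$.

If round $t$ exploits, with gradient $v$ and progress $\Delta_t$, let $y$ attain $F_{j_t}(z_s)$. By (3), $\|v\|^2/G^2\le\tau\Delta_t$. So (4) bounds the increase by
$$2\max\{1,\|v\|/G\}F_{j_t}(z_s)\le2(1+\tau\Delta_t)F_{j_t}(z_s).$$

Let $X$ be the number of exploiting rounds, and let
$$Y=\frac2M\sum_{0\le s\le t<M}W_t\,\psi_{j_t}(z_s).$$
All these bounds are nonnegative. Summing them over $t\ge s$ and $s\in\mathcal G$ therefore gives, on every outcome,

$$\frac1M\sum_{s\in\mathcal G}\|z_M-z_s\|^2\le Y+2(X+\tau\Delta)\Gamma.\tag{12}$$

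Given the past at round $t$, Lemma 4(b) bounds the expectation of $2W_t\psi_{j_t}(z_s)$ by
$$\frac1n\sum_i2\big(\gamma+2\psi_i(z_t)\big)\psi_i(z_s)\le\gamma^2+2\Lambda\bar e(z_t)+3\Lambda\bar e(z_s).$$
By (10), $\mathbb EY\le\eta+10\Lambda\eta\le11\epsilon^2\le\epsilon$. Also $\mathbb E[X/\tau]=\rho M/\tau=\eta/\epsilon\le\epsilon$.

*Step 4: contradiction.* The five nonnegative variables
$$\Delta,\qquad 1-|\mathcal G|/M,\qquad \tau\Gamma,\qquad Y,\qquad X/\tau$$
have total expectation at most $11\epsilon<\delta:=1/900$. Fix an outcome on which each is at most $\delta$. Then $|\mathcal G|\ge M/2$. Let $\bar z$ be the average of $z_s$ over $s\in\mathcal G$. By convexity and (12),
$$\|z_M-\bar z\|^2\le2\delta+8\delta^2<1/100 .$$

Convexity also gives $F_i(\bar z)\le2\Gamma\le2\delta\nu$ for every $i$. So there is a point $y$, depending on $i$, with $f_i(y)\le2\delta\nu$ and $G\|\bar z-y\|\le2\delta\nu$. By (14) below,
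$$f_i(\bar z)\le2f_i(y)+L\|\bar z-y\|^2\le4\delta\nu+4\delta^2\nu\le5\delta\nu .$$
Assumption 3 gives $\|\bar z\|^2\le10\delta=1/90$. Hence $\|z_M\|<1/4$, and $\|z_0\|^2\le1/16+\delta<1/4$. This contradicts $\|z_0\|>1/2$ and proves the claim.

*The size of $N$.* Since $\kappa\le\tau$, a large constant multiple of $\sqrt n\,\tau+n\kappa^{1/3}\ln^2(n\tau)$ satisfies (7). If $\tau\le n^2$, then $\ln(n\tau)\le3\ln n$. If $\tau>n^2$, the second term is at most $\sqrt n\,\tau^{7/12}\ln^2(\tau^{3/2})=O(\sqrt n\,\tau)$. ∎

**Proof of Proposition 2**

Call a step *large* if its gradient norm exceeds $\nu/8$. By (3), a large step makes progress at least $1/(64\kappa\tau)$. Each run contains exactly one step that is not large.

Suppose a run starts at $\|x\|>1/2$. By (6), some user has $g_0>\nu/4$. Smoothness gives $g_k\ge(1-L)^kg_0\ge(1-kL)g_0$, so that user's steps with $0\le k\le1/(2L)$ are all large. The expected number $\ell$ of large steps in the run is therefore at least $1/(2nL)$, and its expected length is $1+\ell\le(1+2nL)\ell$. Lemma 2 applies with
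$$A=64\kappa\tau(1+2nL)=64\kappa\tau+128n\kappa^2 .\qquad∎$$

**Proof of Theorem 4**

We adapt the chain of [10]. If $\kappa\ge n^3$, then $n\kappa^{1/3}\le\tau$ and Proposition 1 suffices. Otherwise let $m=\lfloor(\kappa/4)^{1/3}\rfloor$, so that $\kappa^{1/3}/4\le m\le n$.

On $\mathbb R^m$, with the convention $x(0)=0$, define the links
$$\ell_j(x)=\frac L8\big(x(j)-x(j-1)\big)^2,\qquad j=1,\dots,m.$$
Draw distinct users $\pi(1),\dots,\pi(m)$ uniformly at random. Give every user the loss $\frac\mu2\|x\|^2$, and add $\ell_j$ to the loss of $\pi(j)$.

The losses are $L$-smooth because $\mu\le L/4$, and they vanish at $0$. Since $\|x\|\le m^{3/2}\max_j|x(j)-x(j-1)|$,
$$\max_j\ell_j(x)\ge\frac{L}{8m^3}\|x\|^2\ge\frac\nu2\|x\|^2 .$$
Thus Assumptions 1–3 hold. Start from $x_0=\mathbf 1$ with $R=\sqrt m$.

Stage $0$ begins at time $0$. Stage $k$ ends with the first query to $\pi(k+1)$ made during that stage, and stage $k+1$ then begins. By induction, before any step $t$ of stage $k$, coordinates $k+1,\dots,m$ all equal $(1-\mu)^t$. Hence the links $k+2,\dots,m$ have zero gradient throughout the stage.

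It follows that the seed and $\pi(1),\dots,\pi(k)$ determine the history before stage $k$. They also determine the list of users that the rule will try until the stage ends. Given these data, $\pi(k+1)$ is uniform on $n-k$ users. So for $k\le m/2$, stage $k$ has length at most $n/4$ with probability at most $1/2$.

By Markov's inequality, with probability at least $1/3$, more than a quarter of the stages $0,\dots,\lfloor m/2\rfloor$ are longer than $n/4$. Their total length then exceeds $mn/32$. During these stages, as long as $t\le1/(4\mu)$,
$$\|x_t\|^2\ge\frac m2(1-\mu)^{2t}\ge\frac{9m}{32}>\frac{R^2}4 .$$
Therefore some assignment $\pi$ has $\mathbb ET\ge\frac13\min\{h\tau/4,\ mn/32\}$. ∎

### B. Supporting Results

A convex $L'$-smooth function $q$ satisfies [12, Theorem 2.1.5]

$$\frac{\|\nabla q(z)-\nabla q(y)\|^2}{2L'}\le q(z)-q(y)-\langle\nabla q(y),z-y\rangle\le\frac{L'}2\|z-y\|^2.\tag{13}$$

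If also $q\ge0$, then

$$\|\nabla q(y)\|^2\le2L'q(y),\qquad q(z)\le2q(y)+L'\|z-y\|^2.\tag{14}$$

The first inequality in (14) is the upper bound in (13) at $z=y-\nabla q(y)/L'$. The second follows from the first, the same upper bound and Young's inequality.

**Proof of Lemma 1**

Since $\nabla f_i(0)=0$ and $L\le1$, (13) gives $\langle v,x\rangle\ge f_i(x)+\|v\|^2/2$. Together with (14), this proves (3).

The left side of (4) equals $2\langle v,z-y\rangle+2\langle v,y-x\rangle+\|v\|^2$. Now use $\langle v,y-x\rangle\le f_i(y)-f_i(x)$ and $\|v\|^2\le2f_i(x)$.

Adding the lower bound in (13) to its version with $y$ and $z$ exchanged shows that $x\mapsto x-\nabla f_i(x)$ is nonexpansive. Hence $g_{k+1}\le g_k$. By (13),
$$g_k^2/2\le a_k-a_{k+1}\le g_k^2 .$$
By (3), $\sum_ka_k<\infty$, so $a_k\to0$ and $g_k\to0$. Telescoping the left inequality gives the first sum in (5). The second sum follows from $2a_kg_k^2\ge2a_k(a_k-a_{k+1})\ge a_k^2-a_{k+1}^2$. ∎

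**Proof of Lemma 3**

The set $K=\{cu:0\le c\le1,\ u\in V\}$ is compact and convex. Both growth inequalities extend to $K$ because $q_i(cu)\ge c^2q_i(u)$. Define
$$f_i(u)=q_i(u)+\frac L4\operatorname{dist}(u,K)^2 .$$
These functions are convex, $L$-smooth and nonnegative, and they vanish at $0$. Their values and gradients agree with those of the $q_i$ on $K$.

Let $\bar u$ be the projection of $u$ onto $K$. For every $i$, (14) gives $q_i(\bar u)\le2f_i(u)$, and by definition $\|u-\bar u\|^2\le4f_i(u)/L$. Let $(\Phi,\lambda)$ be either $(f,\mu)$ or $(\max_if_i,\nu)$. Then $4\lambda\|\bar u\|^2\le2\Phi(u)$. Since $\lambda\le L/8$,
$$\|u\|^2\le2\|\bar u\|^2+2\|u-\bar u\|^2\le\frac{\Phi(u)}\lambda+\frac{8\Phi(u)}L\le\frac{2\Phi(u)}\lambda .\qquad∎$$

**Proof of Proposition 1**

When $\|x\|>1/2$, (3) shows that a uniform step makes expected progress at least $\mu/4$. A largest-loss step makes progress at least $\nu/4$. Lemma 2 gives both upper bounds.

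For the lower bounds, take $d=1$ and $x_0=R=1$. If every $f_i(x)=\nu x^2/2$, then $x_t=(1-\nu)^t\ge1-\nu t$ for every index sequence, so $T\ge\tau/2$.

Now let $f_1(x)=\nu x^2/2$ and $f_i(x)=\mu x^2/2$ for $i\ge2$. Under uniform sampling,
$$\mathbb E[1-x_t]\le t(\mu+\nu/n)\le2\mu t .$$
At $t=\lfloor h\tau/8\rfloor$, Markov's inequality gives $x_t>1/2$ with probability at least $1/2$. Hence $\mathbb ET\ge h\tau/16$. ∎
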